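# A Short Completeness Proof for the Sentences of PUC-Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the natural deduction system PUC-ND of Fernandes, Haeusler and Pereira is complete for arbitrary sets of sentences, that is, of formulas without variables. The countermodel is read off a single maximal consistent set. The restriction to sentences is that of the original theorem, and we show that it is necessary. The accompanying soundness theorem is false for the rules as printed. We give a counterexample and a core of derived rules that is both sound and complete for sentences. Validity of sentences is decidable.

## 1. Counterfactuals

- If the match had been struck, it would have lit.
- If the match had been soaked and then struck, it would not have lit.

Both statements of this familiar example can be true, so they cannot be strict implications over one fixed set of situations. Lewis [2] lets the set grow with the demands of the antecedent. PUC-Logic, introduced by Fernandes, Haeusler and Pereira [1], expresses his analysis with labels that quantify over such sets and over their members.

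The main result of [1] is that derivability in its system PUC-ND coincides with logical consequence. We prove the completeness half [1, Theorem 2] for all sentences and all sets of premises, finite or infinite. The soundness half [1, Theorem 1] cannot be proved, because it is false as printed (Proposition 1). We therefore isolate a core calculus $\vdash_0$ inside PUC-ND and show that, for sentences,

$$\Gamma\models\alpha\iff\Gamma\vdash_0\alpha\implies\Gamma\vdash\alpha\ \text{ in PUC-ND}.$$

The completeness proof consists of a check of the rules (Lemma 1), one Henkin extension (Lemma 2) and one induction (Lemma 3). No result of [1] or of any other paper is assumed. We do not treat the separate claims of [1] about normalization and complexity.

## 2. Lewis's analysis

Lewis surrounds each world with sets of worlds, called spheres or *neighbourhoods*, which are totally ordered by inclusion. Smaller neighbourhoods hold more similar worlds. The formula $\alpha\preccurlyeq\beta$ says that every neighbourhood with a $\beta$-world has an $\alpha$-world, and the counterfactual is definable from it.

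A countermodel must contain enough worlds and neighbourhoods, and its neighbourhoods must be nested. We meet the two demands separately.

For the first, we use the contexts of the calculus as names, so that a witness costs only a fresh variable. This is Henkin's method [3], in the form known from labelled deduction [4].

For the second, we put into a neighbourhood *every* world that obeys its universal statements, as Lewis does in his canonical model [2, Chapter 6]. One inference rule makes these sets of statements comparable, and nesting follows.

## 3. Proximity-based Understanding of Conditionals

**Definition 1.** The two sorts of *sentences*, $S_n$ and $S_w$, are the least sets such that:

1. each has its own constants $\top,\bot$ and is closed under $\wedge,\vee,\to$;
2. the countably many proposition symbols belong to $S_n$;
3. if $\beta\in S_w$, then $\beta^\circledast,\beta^\circledcirc\in S_n$;
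4. if $\beta\in S_n$, then $\beta^\ast,\beta^\bullet\in S_w$.

As in the derivations of [1], $\neg\alpha$ is $\alpha\to\bot$. We write $\forall$ for $\circledast$ or $\ast$, and $\exists$ for $\circledcirc$ or $\bullet$, as the sort requires.

**Definition 2.** A *frame* $\langle W,\mathcal N,V\rangle$ consists of a non-empty set $W$ of worlds, a set $V(p)\subseteq W$ for each proposition symbol, and a family $\mathcal N(w)$ for each world. This family may be empty. Its members are non-empty subsets of $W$, totally ordered by inclusion.

A *point* is a world or a non-empty set of worlds. The *successors* of a world $w$ are the members of $\mathcal N(w)$. The successors of a set are its elements.

**Definition 3.** Sentences of $S_n$ are evaluated at worlds and those of $S_w$ at sets. We put $w\models p$ iff $w\in V(p)$. Constants and connectives are classical, and

$$x\models\beta^\forall\iff\text{every successor of }x\text{ satisfies }\beta,$$

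$$x\models\beta^\exists\iff\text{some successor of }x\text{ satisfies }\beta.$$

For $\Gamma\cup\{\alpha\}\subseteq S_n$, we write $\Gamma\models\alpha$ if, in every frame, every world satisfying $\Gamma$ satisfies $\alpha$.

This is the semantics of [1] for sentences. There a neighbourhood is accompanied by a reference world, which does not affect the value of a sentence of $S_w$.

### The rules of PUC-ND

Derivations also use, as labels, neighbourhood variables $N,M,\dots$ and world variables $u,\dots$, with a countably infinite supply of each. The letter $v$ stands for either kind. There are also atoms ${\downarrow}N$ and ${\uparrow}N$, read "is included in $N$" and "includes $N$".

A *context* is a finite sequence in which neighbourhood labels ($\circledast,\circledcirc,N$) alternate with world labels ($\ast,\bullet,u$), starting with the former. The empty context is $\varepsilon$. We write $\Delta:\alpha$ for the formula $\alpha$ in the context $\Delta$. It must have sort $n$ if $\Delta$ has even length, and sort $w$ otherwise. The notation $\Gamma\vdash\alpha$ means that $\varepsilon:\alpha$ is derivable from hypotheses $\varepsilon:\gamma$ with $\gamma\in\Gamma$.

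These are the rules we need, numbered as in [1]. Discharge may be vacuous.

| Rule | Inference | Restriction |
|---|---|---|
| 1–6, 12 | usual rules for $\wedge,\vee$, and modus ponens, in one context | none if the context has only variables |
| 7, 8, 11 | classical reductio, *ex falso* and $\to$-introduction, in one context | none |
| 9 | from $\Delta:\bot$ to $\varepsilon:\bot$ | $\Delta\ne\varepsilon$, and no $\circledast$ in $\Delta$ |
| 10 | assume $\Delta:\alpha$ | none |
| 13, 14 | from $\Delta:\alpha^\phi$ to $\Delta,\phi:\alpha$, and back | none |
| 15, 21 | from $\Delta,v:\alpha$ to $\Delta,\forall:\alpha$ | $v$ in no open hypothesis or its context |
| 16 | from $\Delta,\ast:\alpha$ to $\Delta,u:\alpha$ | $u$ not in $\alpha$ or $\Delta$ |
| 17 | from $\Delta,u:\alpha$ to $\Delta,\bullet:\alpha$ | none |
| 18, 20 | from $\Delta,\exists:\alpha$ and a derivation of $\Theta:\beta$ to $\Theta:\beta$, discharging $\Delta,v:\alpha$ | $v$ not in $\alpha,\Delta,\Theta$, nor in the other open hypotheses of that derivation or their contexts |
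| 19 | from $\Delta,N:\alpha$ and $\Delta,\circledcirc:\beta$ to $\Delta,\circledcirc:\alpha$ | none |
| 22 | from $\Delta,\circledast:\alpha$ and $\Delta,N:\beta$ to $\Delta,N:\alpha$ | none |
| 24 | from $\Delta,N:\alpha^\ast$ and $\Delta,M:{\downarrow}N$ to $\Delta,M:\alpha^\ast$ | none |
| 28 | proof by the cases $\Delta,N:{\downarrow}M$ and $\Delta,M:{\downarrow}N$ | none |
| 30 | the axiom $\Delta:\top$ | no $\circledcirc$ in $\Delta$ |

A comment following rule 30 in [1] would exclude the empty context. We impose only the lettered restrictions of that rule. This affects nothing but the axiom $\varepsilon:\top$.

**Proposition 1.** *PUC-ND, as printed, is not sound, even for sentences.*

*Proof.* Let $A=p^\bullet$, and assume $\varepsilon:\neg(A^\circledast)$ and $\circledast:A$. Rules 14 and 12 give $\varepsilon:\bot$. Rule 8 gives $\varepsilon:\bot^\circledast$, and rule 13 gives $\circledast:\bot$. Discharge the second hypothesis by rule 11 and apply rule 14. This shows

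$$\neg(A^\circledast)\vdash(\neg A)^\circledast.$$

Take $W=\{0,1\}$, $\mathcal N(0)=\{\{0\},W\}$, $\mathcal N(1)=\{\{1\}\}$ and $V(p)=\{1\}$. Then $A$ fails at $\{0\}$ and holds at $W$. So world $0$ satisfies the premise and falsifies the conclusion. ∎

### The core calculus

The faulty step discharges a hypothesis about all neighbourhoods as though it concerned just one. We avoid it by keeping quantifiers out of contexts.

**Definition 4.** A *path* is a context made of pairwise distinct variables. A *judgement* is an expression $\Delta:\alpha$ in which $\Delta$ is a path and $\alpha$ is a sentence of the matching sort.

The *core calculus* $\vdash_0$ operates on judgements only. It has the axiom $\Delta:\top$, the introduction and elimination rules for $\wedge,\vee,\to$ within each path, and the following rules. Brackets mark discharged hypotheses, and $J$ is any judgement.

$$
\frac{\begin{matrix}[\Delta:\neg\alpha]\\ \vdots\\ \Theta:\bot\end{matrix}}{\Delta:\alpha}\,(\bot)
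\qquad
\frac{\begin{matrix}[\Delta:\top^\exists]\\ \vdots\\ \Delta,v:\alpha\end{matrix}}{\Delta:\alpha^\forall}\,(\forall I)
\qquad
\frac{\Delta:\alpha^\exists\qquad\begin{matrix}[\Delta,v:\alpha]\\ \vdots\\ J\end{matrix}}{J}\,(\exists E)
$$

$$
\frac{\Delta:\alpha^\forall\qquad\Delta:\gamma^\exists}{\Delta,v:\alpha}\,(\forall E)
\qquad
\frac{\Delta,v:\alpha\qquad\Delta:\gamma^\exists}{\Delta:\alpha^\exists}\,(\exists I)
$$

$$
\frac{}{\Delta:\top^\bullet}\,(\mathrm{Ne})
\qquad
\frac{\Delta,N:\alpha^\ast\qquad\Delta,M:\neg(\alpha^\ast)\qquad\Delta,M:\beta^\ast}{\Delta,N:\beta^\ast}\,(\mathrm{Nest})
$$

In $(\forall I)$ and $(\exists E)$, the variable $v$ occurs neither in the conclusion nor in any hypothesis of the displayed subderivation that remains open.

The formulas $\gamma^\exists$ and $\top^\exists$ record that a successor exists. This is the device from free logic already present in rule 19.

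**Lemma 1.** *If $\Gamma\vdash_0\alpha$, then $\Gamma\vdash\alpha$.*

*Proof.* We translate derivations rule by rule. No open hypothesis is ever added, so the conditions on variables are preserved. The rules for $\top,\wedge,\vee,\to$ already belong to PUC-ND.

- $(\bot)$. Pass to $\varepsilon:\bot$, by rule 9 if necessary. Rule 8 gives $\varepsilon:\bot^{\overline\Delta}$, where $\overline\Delta$ is $\Delta$ reversed. Repeated use of rule 13 gives $\Delta:\bot$, and rule 7 concludes.
- $(\forall E)$. Use rule 13, then 16 or 22. Rule 30 supplies the second premise of 22.
- $(\exists I)$. Use rule 17 or 19, then 14. Rule 13 supplies the second premise of 19.
- $(\exists E)$. Use rule 13, then 18 or 20.
- (Ne). Use rules 30, 17 and 14.
- (Nest). Use rule 28. In the case $\Delta,N:{\downarrow}M$, rule 24 gives the conclusion. In the case $\Delta,M:{\downarrow}N$, it gives $\Delta,M:\alpha^\ast$, against the second premise, and we conclude as for $(\bot)$.
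- $(\forall I)$. Replace the discharged hypothesis by a closed derivation, then use rule 15 or 21, and 14. For $\top^\bullet$ this derivation is (Ne). For $\top^\circledcirc$, rule 11 gives $\Delta,\circledcirc:\top\to\top$ and rule 30 gives $\Delta,N:\top$, so rules 19 and 14 give $\Delta:\top^\circledcirc$. ∎

The last derivation is another unsound inference of PUC-ND, since $\mathcal N(w)$ may be empty. It serves only to imitate $(\forall I)$, which we now show to be sound.

## 4. Soundness and Completeness

**Theorem 1 (Soundness of the core).** *For $\Gamma\cup\{\alpha\}\subseteq S_n$, if $\Gamma\vdash_0\alpha$, then $\Gamma\models\alpha$.*

*Proof.* Fix a frame. A *reading* is a map $f$ from paths to points such that $f(\varepsilon)$ is a world and $f(\Delta,v)$ is a successor of $f(\Delta)$. If $f(\Delta)$ is a world without successors, we require $f(\Delta,v)=W$ instead. Every world is $f(\varepsilon)$ for some reading.

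Say that $f$ satisfies $\Delta:\alpha$ if $f(\Delta)\models\alpha$. We show by induction on derivations that every reading satisfying the open hypotheses satisfies the conclusion.

This is immediate for the propositional rules, $(\bot)$ and (Ne). In $(\forall E)$ and $(\exists I)$, the second premise ensures that $f(\Delta,v)$ is a successor of $f(\Delta)$.

In (Nest), the sets $f(\Delta,N)$ and $f(\Delta,M)$ are comparable. The first two premises exclude $f(\Delta,M)\subseteq f(\Delta,N)$. So the opposite inclusion holds, and it transfers $\beta^\ast$.

For the other two rules, let $y$ be a successor of $f(\Delta)$. Send $(\Delta,v)$ to $y$ and choose new values on the extensions of that path. This gives a reading $f_y$ that agrees with $f$ on all paths without $v$ and satisfies $\Delta:\top^\exists$. For $(\forall I)$, apply the induction hypothesis to every $f_y$. For $(\exists E)$, apply it to one $f_y$ with $y\models\alpha$. Then $f_y$ satisfies $J$, and so does $f$. ∎

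We turn to completeness. A set of judgements is *consistent* if no $\Theta:\bot$ is derivable from it in the core. Given a set $H$ of judgements, write $\Delta\Vdash\alpha$ ("$\Delta$ forces $\alpha$") when $\Delta:\alpha$ belongs to $H$. If $\Delta$ forces some $\gamma^\exists$, its *children* are all the paths $(\Delta,v)$. Otherwise it has no children.

**Lemma 2.** *Every consistent set of judgements in which only finitely many variables occur extends to a set $H$, closed under $\vdash_0$, such that $\Vdash$ obeys the classical truth tables at each path and*

$$
\begin{aligned}
\Delta\Vdash\beta^\forall&\iff\text{every child of }\Delta\text{ forces }\beta,\\
\Delta\Vdash\beta^\exists&\iff\text{some child of }\Delta\text{ forces }\beta.
\end{aligned}\tag{1}
$$

*Proof.* Enumerate the judgements. Let $K$ be the consistent set built so far, and let $\Delta:\alpha$ be the next judgement.

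Add one of $\Delta:\alpha$ and $\Delta:\neg\alpha$ so as to keep consistency. This is possible, since otherwise $(\bot)$ and $\to$-introduction would derive both from $K$. Then take a variable $v$ of the appropriate kind that has not yet occurred.

- If $\alpha=\beta^\exists$ and we added $\Delta:\alpha$, add also $\Delta,v:\beta$. An inconsistency would give $\varepsilon:\bot$ by $(\bot)$, and $(\exists E)$ would discharge the new hypothesis. So consistency is kept.
- If $\alpha=\beta^\forall$ and we added $\Delta:\neg\alpha$, add also $\Delta,v:\neg\beta$ and $\Delta:\top^\exists$. From an inconsistency, $(\bot)$ and then $(\forall I)$ would discharge both and yield $\Delta:\alpha$. So consistency is again kept.

The union $H$ is consistent, because derivations are finite. It contains each judgement or its negation, so it is closed under $\vdash_0$. The propositional rules and $(\bot)$ then give the truth tables. In each line of (1), one direction is $(\forall E)$ or $(\exists I)$, and the added witnesses give the other. ∎

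**Lemma 3.** *For $H$ as in Lemma 2, there is a frame with a point $|\Delta|$ for each path $\Delta$, such that for every judgement $\Delta:\alpha$,*

$$|\Delta|\models\alpha\iff\Delta\Vdash\alpha.$$

*Proof.* Let $W$ be the set of paths of even length, with $|w|=w$ and $V(p)=\{w:w\Vdash p\}$. For $\Theta$ of odd length, put

$$B(\Theta)=\{\beta:\Theta\Vdash\beta^\ast\},\qquad|\Theta|=\{w\in W:w\Vdash\beta\text{ for all }\beta\in B(\Theta)\}.$$

Let $\mathcal N(w)=\{|\Theta|:\Theta\text{ is a child of }w\}$.

*This is a frame.* By (Ne), a path $\Theta$ of odd length has children. By (1), they belong to $|\Theta|$, so $|\Theta|\ne\emptyset$. Now let $\Theta,\Theta'$ be children of $w$. If some $\alpha$ lies in $B(\Theta)\setminus B(\Theta')$, then (Nest) gives $B(\Theta')\subseteq B(\Theta)$. Hence $B(\Theta)$ and $B(\Theta')$ are comparable, and so are $|\Theta|$ and $|\Theta'|$.

*The equivalence.* We use induction on $\alpha$, for all paths at once. Proposition symbols, constants and connectives are immediate. Let $\alpha$ be $\beta^\forall$ or $\beta^\exists$.

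If $\Delta$ has even length, the successors of $|\Delta|$ are the sets $|\Theta|$ for its children $\Theta$. So (1) and the induction hypothesis give the claim.

If $\Delta$ has odd length, then for every $\delta\in S_n$,

$$\text{every member of }|\Delta|\text{ forces }\delta\iff\text{every child of }\Delta\text{ forces }\delta.$$

Indeed, the children are members, and the right side implies $\delta\in B(\Delta)$ by (1). Take $\delta=\beta$ for $\beta^\ast$. For $\beta^\bullet$ take $\delta=\neg\beta$, which shows that some member forces $\beta$ iff some child does. In both cases (1) and the induction hypothesis for $\beta$ give the claim. ∎

**Theorem 2 (Completeness).** *For any $\Gamma\cup\{\alpha\}\subseteq S_n$, if $\Gamma\models\alpha$, then $\Gamma\vdash_0\alpha$, and hence $\Gamma\vdash\alpha$ in PUC-ND.*

*Proof.* Suppose $\Gamma\not\vdash_0\alpha$. By $(\bot)$, the judgements $\varepsilon:\gamma$ with $\gamma\in\Gamma\cup\{\neg\alpha\}$ form a consistent set, in which no variable occurs. Lemmas 2 and 3 give a world $|\varepsilon|$ that satisfies $\Gamma$ and falsifies $\alpha$. The last assertion follows from Lemma 1. ∎

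**Remark 1.** The same proof covers $\Gamma\cup\{\alpha\}\subseteq S_w$, with the path $(N)$ in place of $\varepsilon$. To make $|(N)|$ a neighbourhood of some world, add a new world having it as its only neighbourhood. No truth value at an old point changes.

**Remark 2.** The restriction to sentences, made in [1, Section 4], is necessary. In [1], $\beta^u$ requires $\beta$ to hold at the fixed world assigned to $u$. Therefore

$$p^{u,\circledcirc}\wedge(\neg p)^{u,\circledcirc,\bullet,\circledcirc}$$

is unsatisfiable, where stacked labels are applied from left to right.

PUC-ND cannot refute it. In any $\Delta:\alpha$, replace each occurrence of a proposition symbol $q$ by a new symbol $q_{[k]}$, where $k$ is the length of $\Delta$ plus the number of labels governing that occurrence. Replace all atoms ${\uparrow}N,{\downarrow}N$ by $\top$, and erase labels and contexts. Each of the thirty rules of [1] becomes a valid step of classical propositional reasoning. The displayed formula becomes the consistent formula $p_{[2]}\wedge\neg p_{[4]}$.

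## 5. Decidability

A standard filtration gives finite models, because taking images preserves inclusion.

**Lemma 4.** *A satisfiable $\alpha\in S_n$ with $k$ subformulas in $S_n$ is satisfiable in a frame with at most $2^k$ worlds.*

*Proof.* Take a frame in which $\alpha$ holds somewhere. Choose one representative from each class of worlds that agree on these $k$ subformulas. Let $r(w)$ be the representative of $w$, and let $r(X)$ be the image of a set $X$. On $r(W)$, restrict $V$ and put $\mathcal N'(w)=\{r(X):X\in\mathcal N(w)\}$. This is a frame.

By induction, a subformula of $\alpha$ holds at $x$ in the old frame iff it holds at $r(x)$ in the new one. Only the labels need comment. If $x$ is a set or a representative, then $r$ maps the old successors of $x$ onto the new successors of $r(x)$, and the induction hypothesis applies. Any other world may first be replaced by its representative, which agrees with it in the old frame. ∎

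**Theorem 3.** *For $\alpha\in S_n$, the equivalent conditions $\models\alpha$ and $\vdash_0\alpha$ are decidable.*

*Proof.* The conditions are equivalent by Theorems 1 and 2. Apply Lemma 4 to $\neg\alpha$. Up to isomorphism, and ignoring symbols absent from $\alpha$, there are finitely many frames to inspect. ∎

## 6. Counterfactual logics

In [1], $\alpha\preccurlyeq\beta$ is defined as $(\beta^\bullet\to\alpha^\bullet)^\circledast$, and the principles of Lewis's logic $\mathbf V$ are derived. The derivation of connectedness given there uses the inference exposed in Proposition 1. The principles nevertheless hold in the core.

**Corollary 1.** *For sentences of $S_n$:*

1. $\vdash_0((\alpha\preccurlyeq\beta)\wedge(\beta\preccurlyeq\gamma))\to(\alpha\preccurlyeq\gamma)$;
2. $\vdash_0(\alpha\preccurlyeq\beta)\vee(\beta\preccurlyeq\alpha)$;
3. *for $m\ge1$, if $\vdash_0\alpha\to(\beta_1\vee\dots\vee\beta_m)$, then $\vdash_0(\beta_1\preccurlyeq\alpha)\vee\dots\vee(\beta_m\preccurlyeq\alpha)$.*

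*Proof.* By Theorems 1 and 2 we may argue semantically. Item 1 is immediate. A failure of item 2 gives two incomparable neighbourhoods of one world. If the conclusion of item 3 fails at a world, choose for each $i$ a neighbourhood of it with an $\alpha$-world and no $\beta_i$-world. The smallest of these contains a world that falsifies the premise. ∎

## 7. Related Works

The closest work is [1], which contains the only earlier completeness argument for PUC-ND that we know. An intuitionistic variant appears in [6]. The argument of [1, Lemmas 11–18] uses two families of maximal consistent sets, with relations of acceptance and subordination among them. Inside the truth lemma it builds a further maximal set for each existential label. It treats a fragment of the language, and takes subordination to be a total order without verifying this. Here one maximal set suffices, all connectives and quantifier labels are covered, and nesting follows from one rule.

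Lewis [2, Chapter 6] proves completeness for axiomatic systems in the language of $\preccurlyeq$. His worlds are all the maximal consistent sets, and his spheres come from sets of formulas called cuts. Dalmonte and Girlando [7] adapt this construction to neighbourhoods that need not be nested. Our definition of $|\Theta|$ is Lewis's idea. We need neither a characterization of cuts nor separate existence arguments for spheres and worlds, since the paths supply both.

Negri and Sbardolini [8] and Girlando, Negri and Olivetti [9, 10] give labelled sequent calculi for conditional logics. In [8, 10], countermodels are extracted from failed proof search. This also yields analytic proof procedures, which our argument does not provide. These results concern other languages and calculi than PUC-ND.

Reading a model off one maximal consistent set of labelled formulas is the method used by Basin, Matthews and Viganò [4]. Paths are a form of Fitting's prefixes [5]. The view of neighbourhood semantics as a two-sorted normal modal logic is developed in [11]. Our contribution is to combine these ideas for PUC-ND and to identify a sound core in which they apply.

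## Conclusions

Completeness of PUC-ND for sentences follows from a single Henkin extension, once contexts of variables are taken as names for worlds and neighbourhoods. The printed system is unsound, but the core calculus derives exactly the valid consequences between sentences. Of the seven rules 23–29 on inclusion of neighbourhoods, the proof uses only rules 24 and 28.

## References

[1] Fernandes, R. Q. A., Haeusler, E. H., Pereira, L. C., "PUC-Logic", arXiv:1402.1535, 2014.

[2] Lewis, D. K., "Counterfactuals", Blackwell, 1973.

[3] Henkin, L., "The completeness of the first-order functional calculus", Journal of Symbolic Logic, vol. 14, 1949.

[4] Basin, D., Matthews, S., Viganò, L., "Labelled propositional modal logics: theory and practice", Journal of Logic and Computation, vol. 7, 1997.

[5] Fitting, M., "Proof Methods for Modal and Intuitionistic Logics", Reidel, 1983.

[6] Fernandes, R. Q. A., Haeusler, E. H., Pereira, L. C., "Intuitionistic PUC-Logic for Constructive Counterfactuals", arXiv:1405.5279, 2014.

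[7] Dalmonte, T., Girlando, M., "Comparative plausibility in neighbourhood models: axiom systems and sequent calculi", arXiv:2210.10480, 2022.

[8] Negri, S., Sbardolini, G., "Proof analysis for Lewis counterfactuals", Review of Symbolic Logic, vol. 9, 2016.

[9] Girlando, M., Negri, S., Olivetti, N., "Counterfactual logic: labelled and internal calculi, two sides of the same coin?", Advances in Modal Logic, vol. 12, 2018.

[10] Girlando, M., Negri, S., Olivetti, N., "Uniform labelled calculi for preferential conditional logics based on neighbourhood semantics", Journal of Logic and Computation, vol. 31, 2021.

[11] Chen, J., Greco, G., Palmigiano, A., Tzimoulis, A., "Non normal logics: semantic analysis and proof theory", arXiv:1903.04868, 2019.
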